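# Matroid Bandit Linear Optimization with a Near-Optimal Oracle Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic semi-bandits on a matroid with $n$ elements and rank $D$, accessed through a membership oracle. When means may tie, asymptotically optimal regret is known to be attainable with $O(n^2\log 2D)$ expected oracle calls over an infinite run, and $(n-D)\log_2D$ calls are known to be necessary. We improve both bounds: $O(nD\log(2n/D))$ calls suffice, and $\Omega(nD)$ calls are necessary for $2\le D\le n/2$. The optimal budget is therefore $\Theta(n^2)$ when $D$ is a constant fraction of $n$. Our algorithm also has worst-case regret of order $\sqrt{T\log T}$, and runs in time $O(DT)$ up to an additive term polylogarithmic in the horizon $T$.

## 1 Introduction

In a matroid semi-bandit, a learner picks a basis of a matroid at each round and observes a random reward for every element of that basis. Spanning trees, assignments and diverse recommendation lists are typical examples. The learner is judged by its regret against the best basis. It finds out which sets are feasible by calling a membership oracle, and these calls can dominate its running time.

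`OMM` (Kveton et al., 2014) and `KL-OSM` (Talebi and Proutiere, 2016) run the greedy algorithm at every round. The latter attains the optimal regret $C^*\log T$, with $C^*$ defined in Section 3. Delage and Gaudel (2025) showed that most of this work can be avoided. Their algorithm `MAUB` has logarithmic regret and runs in time $O(nT+|\mathcal B|\,\mathrm{poly}(n)\,\mathcal T_m\log\log T)$, where $\mathcal B$ is the set of bases and $\mathcal T_m$ the cost of a call. Nguyen and Dam (2026) then removed the horizon from the oracle budget. Their `ECR-KL` attains $C^*$ on every instance with $O(n^2\log 2D)$ expected calls. Their lower bound is $(n-D)\log_2D$, which leaves a gap of order $n$.

**Contributions.** We introduce `LMB` (layered matroid bandit) and prove the following.

1. `LMB` attains $C^*$ on every instance, ties included, with $O(nD\log(2n/D))$ expected calls over an infinite run. This is always $O(n^2)$, and is near-linear in $n$ for small rank (Theorems 5.4 and 5.5).
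2. Its regret is $O(D\sqrt{n^3T\log(nT)})$ uniformly over instances, and the leading term of its running time is $DT$ instead of $nT$ (Theorem 5.4 and Corollary 5.6).
3. For $2\le D\le n/2$, attaining $C^*$ on every instance requires $\Omega(nD)$ calls. Once $D\ge44\log n$, even sublinear regret requires $\Omega(nD/\log n)$ calls (Theorems 5.7 and 5.8).

Sections 2 and 3 cover earlier work and notation. Section 4 describes `LMB`, and Section 5 gives its guarantees and the lower bounds. The longer proofs are in the appendix.

## 2 Related Work

**Unimodality and Layers.** Following Combes and Proutiere (2014), `MAUB` stores a leading basis and one exchange partner for each other element. `ECR-KL` groups the elements by partner and uses the fact that one element per group always forms a basis, which its authors attribute to Bérczi and Schwarcz (2020). It also refines an ordered partition of the elements with confidence intervals, and resets it after an error. We borrow all these devices. The savings come from two additions: a random tie-breaking order, which makes the basis change rarely, and a data structure that updates the partners with $O(1)$ amortized calls per element after a small change.

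**Optimal Regret with Few Oracle Calls.** Table 1 lists the known guarantees. For distinct means, the Full-Order variant of `ECR-KL` needs only $O(n\log 2D)$ calls. Theorem 5.8 shows that, for $\log^2n\ll D\le n/2$, so small a budget rules out any sublinear worst-case regret bound, even over instances with distinct means. Kim et al. (2025) obtain worst-case bounds for general semi-bandits with a budget growing as $\log\log T$. Tzeng et al. (2024) reduce the per-round time for specific classes of matroids.

*Table 1. The regret column gives the coefficient of $\log T$. A dagger marks results that assume distinct means.*

| Algorithm | Regret | Oracle calls |
|---|---|---|
| `OMM` | $O(\sum_e1/\Delta_e)$ | $O(nT)$ |
| `KL-OSM`† | $C^*$ | $O(nT)$ |
| `MAUB`† | $O(\sum_e1/\Delta_e)$ | $O(\lvert\mathcal B\rvert\,\mathrm{poly}(n)\log\log T)$ |
| Full-Order `ECR-KL`† | $C^*$ | $O(n\log 2D)$ |
| `ECR-KL` | $C^*$ | $O(n^2\log 2D)$ |
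| `LMB` (Th. 5.4, 5.5) | $C^*$ | $O(nD\log(2n/D))$ |
| Lower bound, $2\le D\le n/2$ (Th. 5.7) | $C^*$ | $\Omega(nD)$ |

**Dynamic and Randomized Matroid Algorithms.** Our data structure contracts the elements touched during a time window, much as Eppstein (1994) does for offline spanning trees. Its rebuilding schedule is in the style of Bentley and Saxe (1980). The random order is analyzed by a standard backward argument, related to the sampling bounds of Karger (1998). The lower bounds use the change of measure of Lai and Robbins (1985), paving matroids (see Oxley, 2011), and a hidden random partition in the spirit of Karp et al. (1988).

## 3 Background

We write $I+e$ for $I\cup\{e\}$ and $I-e$ for $I\setminus\{e\}$. Logarithms are natural unless a base is shown.

**Matroids.** Let $M$ be a loopless matroid on a set $E$ of size $n$, with rank $1\le D<n$, bases $\mathcal B$, rank function $r$ and closure $\mathrm{cl}$. We use the exchange property: if $a\in\mathrm{cl}(S+b)\setminus\mathrm{cl}(S)$, then $b\in\mathrm{cl}(S+a)$. An oracle call tells whether a set is independent. We denote by $Q$ the number of calls over the whole infinite run.

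**Combinatorial Semi-Bandit Setting.** The reward vectors lie in $[0,1]^E$ and are i.i.d. over rounds, with mean $\mu\in(0,1)^E$. Means may be equal. Put $\mu_S=\sum_{e\in S}\mu_e$ and $\mu^*=\max_{B\in\mathcal B}\mu_B$. If $P(t)$ is the basis played at round $t$, the regret is
$$R(T)=\mathbb E\sum_{t\le T}(\mu^*-\mu_{P(t)}).$$
With $\mathrm{kl}$ the Bernoulli divergence, define
$$\Delta_e=\mu^*-\max_{B\in\mathcal B,\ B\ni e}\mu_B,\qquad C^*=\sum_{e:\Delta_e>0}\frac{\Delta_e}{\mathrm{kl}(\mu_e,\mu_e+\Delta_e)}\le\sum_{e:\Delta_e>0}\frac1{2\Delta_e}.$$
For independent Bernoulli rewards, a learner whose regret is $o(T^a)$ on all instances, for all $a>0$, satisfies $\liminf R(T)/\log T\ge C^*$ (Talebi and Proutiere, 2016; Nguyen and Dam, 2026, Prop. 2.2, for ties).

**Linear Optimization in Matroids.** Given a total order $\prec$ on $E$, the greedy algorithm uses $n$ calls to list the elements that are not spanned by their predecessors. We call this list the *greedy basis* of $\prec$.

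## 4 Layered Approach to Learn in Matroids

An ordered basis divides $E$ into layers within which the learner can explore without the oracle. We describe these layers, then how to update them, and then the algorithm.

### 4.1 Layers

Let $B=(b_1,\dots,b_D)$ be an ordered basis. For $e\in E$, let $\lambda(e)$ be the least $i$ with $e\in\mathrm{cl}(b_1,\dots,b_i)$. The *partner* of $e$ is $\sigma(e)=b_{\lambda(e)}$, and the $i$-th *layer* is $\lambda^{-1}(i)$. The *defect* of $B$ is
$$\gamma=\max\{\mu_e-\mu_{b_i}:\ e\in E,\ i\le\lambda(e)\}\ge0.$$

**Lemma 4.1.**

1. Any choice of one element per layer is a basis.
2. $\mu^*\le\mu_B+D\gamma$.
3. If $\gamma=0$, then $\Delta_e=\mu_{\sigma(e)}-\mu_e$ for all $e$.
4. $B$ is the greedy basis of $\prec$ if and only if $b_1\prec\dots\prec b_D$ and $\sigma(e)\preceq e$ for all $e$.

*Proof.* (1) If $\lambda(a_i)=i$ for all $i$, exchange and induction give $\mathrm{cl}(a_1,\dots,a_i)=\mathrm{cl}(b_1,\dots,b_i)$.

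(2) List any basis $A$ as $a_1,\dots,a_D$ by nondecreasing $\lambda$. Its first $i$ elements are independent, so $\lambda(a_i)\ge i$. Hence $\mu_{a_i}\le\mu_{b_i}+\gamma$.

(3) Now $B$ is optimal, and $\mu_{a_i}\le\mu_{\sigma(a_i)}\le\mu_{b_i}$. So $e\in A$ implies $\mu_A\le\mu_B-(\mu_{\sigma(e)}-\mu_e)$. The basis $B-\sigma(e)+e$ attains this bound.

(4) Under the two conditions, the predecessors of $b_i$ lie in $\mathrm{cl}(b_1,\dots,b_{i-1})$, and every $e\notin B$ is spanned by its predecessors. Conversely, an element rejected by greedy is spanned by the elements accepted before it. ∎

### 4.2 Updating the Partners

Finding all partners by binary search costs about $n\log_2D$ calls. The logarithm can be avoided when the basis changes little.

**Theorem 4.2** (Proof in App. A). *Ordered bases $B^0,\dots,B^m$ arrive one at a time. For $j\ge1$, $B^j$ comes with a nonempty set $W_j$ such that $B^{j-1}\setminus W_j$ and $B^j\setminus W_j$ are the same sequence. The partners for each basis can be computed on its arrival, with a total number of calls*
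$$O\Big(n\log 2D+n\sum_{j=1}^m\log(2|W_j|)\Big).$$

Every call has the form $I+e$ with $I$ known to be independent, as in `MAUB`.

### 4.3 `LMB`

The algorithm draws a uniformly random order $\pi$ on $E$, once. Each element is either *active* or *retired*, and the active ones are partitioned into an ordered list of *classes*. The order $\prec$ lists the classes in turn and then the retired elements, following $\pi$ within each group. `LMB` stores the greedy basis $B$ of $\prec$ and its partners.

Let $N_e$ and $\hat\mu_e$ be the number and the average of the observations of $e$ before round $t$. These statistics are never reset. Define
$$f(t,N)=\log\big(n^2\,t\,N^2(1+\log t)^2\big),$$
$$[\ell_e,u_e]=\{q\in[0,1]:N_e\,\mathrm{kl}(\hat\mu_e,q)\le f(t,N_e)\}.$$
These are two-sided intervals of the `KL-UCB` type (Garivier and Cappé, 2011).

**Reset.** Make $E$ a single active class. Run greedy and initialize the structure of Theorem 4.2.

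**Refine.** While some class $C$ can be cut into nonempty parts $C',C''$ with $\min_{C'}\ell_e>\max_{C''}u_e$, do the following.

1. *Split:* replace $C$ by $C'$ followed by $C''$.
2. Check the condition of Lemma 4.1(4), which needs no call. If it fails, run greedy to get the new basis $B'$. Update the partners by Theorem 4.2, taking for $W$ the union of $B\triangle B'$ with the smaller of $B'\cap C'$ and $B'\cap C''$. Set $B\leftarrow B'$.
3. Retire every active element whose partner is in another class, and drop empty classes.

The set $W$ is admissible: the elements of $B\setminus W=B'\setminus W$ that lie in $C$ all belong to one part, so the split preserves their order. Step 3 retires no element of $B$ and preserves the condition of Lemma 4.1(4). The active elements thus always span $E$, and $B$ is always active.

A *conflict* is a pair $(i,e)$ such that $i\le\lambda(e)$, $e$ is not in the class of $b_i$, and $\ell_e>u_{b_i}$.

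**Algorithm 1 (`LMB`).** Reset, and play $B-\sigma(e)+e$ once for each $e\in E$. Then repeat the following, where $t$ is the index of the next round.

1. Compute the intervals and Refine.
2. If there is a conflict, Reset and Refine.
3. Call $e$ a *candidate* if it is active or $u_e\ge\ell_{\sigma(e)}$. In each layer, select a candidate with the smallest $N_e$.
4. Let $\nu$ be the smallest $N_e$ over all candidates. Play the selected basis for a *batch* of $\lceil\nu/(1+\log\nu)\rceil$ rounds.

An *episode* runs from one Reset to the next. The first starts at time 1, and distinct episodes start at distinct times. An episode has fewer than $n$ splits, because the number of classes plus the number of retired elements never decreases and grows at each split.

## 5 Theoretical Analysis

We bound the regret, then the computational cost, and finally show that the oracle budget is close to the best possible.

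### 5.1 Regret Upper-bound

**Lemma 5.1** (Concentration). *There is a random integer $\tau\ge0$ with $\mathbb E\tau\le7/n$ such that $\mu_e\in[\ell_e,u_e]$ for all $e$ at every decision time $t>\tau$.*

*Proof.* The successive observations of $e$, continued by independent copies if there are finitely many, are i.i.d. Let $\hat\mu_{e,N}$ be the average of the first $N$. Call $t$ bad if $N\,\mathrm{kl}(\hat\mu_{e,N},\mu_e)>f(t,N)$ for some $e$ and $N\ge1$. Since $f$ increases with $t$, the bad times form an initial segment $\{1,\dots,\tau\}$. Chernoff's bound gives
$$\mathbb P(t\text{ is bad})\le n\sum_{N\ge1}2\exp(-f(t,N))\le\frac{3.3}{nt(1+\log t)^2}.$$
Finally, $\sum_{t\ge1}t^{-1}(1+\log t)^{-2}\le2$. ∎

A vector $x\in\mathbb R^E$ *agrees* with an episode if $\min_{C'}x_e>\max_{C''}x_e$ for every split made so far in that episode.

**Lemma 5.2** (Stored comparisons). *Suppose $x$ agrees with the episode. After each pass through the loop of Refine, $x_e<x_{b_i}$ whenever $i\le\lambda(e)$ and $e$ is not in the class of $b_i$. Consequently:*

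*(a) no conflict is present when a basis is selected;*

*(b) if an episode starts after $\tau$, then $\mu$ agrees with it and it never ends.*

*Proof.* The values of $x$ decrease strictly from each class to the next. If $e$ is active, it shares a class with $\sigma(e)$. So $b_i$ is in an earlier class, and the claim follows.

If $e$ is retired, let $U$ be the union of the classes that preceded its class when it was retired. Then $e\in\mathrm{cl}(U)$, and $x>x_e$ on $U$. From that moment on, the active part of $U$ is an initial segment of $\prec$. It keeps spanning $U$, because greedy selects a spanning subset of it and selected elements are not retired. Hence $b_1,\dots,b_{\lambda(e)}\in U$, which proves the claim.

For (a), after Reset and Refine every vector in the product of the current intervals agrees with the new episode. This excludes conflicts. For (b), use $x=\mu$ and Lemma 5.1. ∎

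**Lemma 5.3** (Regret of a batch). *Consider a batch starting at a time $t$ with $\tau<t\le T$, and put $w=\sqrt{2f(T,T)/\nu}$. Then $\gamma\le nw$, and $\mu_{\sigma(e)}-\mu_e\le nw$ for every candidate $e$. Each round of the batch has regret at most $2Dnw$.*

*Proof.* By Pinsker's inequality, the interval of every candidate has length at most $w$. No class can be cut, so the intervals of a class have a connected union. Two means in one class therefore differ by at most $nw$.

Let $i\le\lambda(e)$. If $e$ is not a candidate, then $\mu_e<\mu_{\sigma(e)}$, and we may replace $e$ by the candidate $\sigma(e)$. If $e$ is in the class of $b_i$, then $\mu_e-\mu_{b_i}\le nw$. Otherwise $\ell_e\le u_{b_i}$ by Lemma 5.2(a), so $\mu_e-\mu_{b_i}\le2w\le nw$. This bounds $\gamma$.

An active candidate shares a class with its partner, and a retired candidate satisfies $u_e\ge\ell_{\sigma(e)}$. Both cases give $\mu_{\sigma(e)}-\mu_e\le nw$. Lemma 4.1(2) gives the last claim. ∎

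**Theorem 5.4** (Proof in App. B). *On every instance, `LMB` satisfies*
$$\limsup_{T\to\infty}\frac{R(T)}{\log T}\le C^*,$$
*and, for all $T\ge1$,*
$$R(T)\le8D\sqrt{n^3\,T\,f(T,T)}+D(n+7).$$

### 5.2 Time Complexity

**Theorem 5.5** (Oracle budget). *Let $L$ be the number of distinct means. Over an infinite run, `LMB` satisfies*
$$\mathbb EQ=O\big(n\min\{D\log(2n/D),\ L\log 2D\}\big),$$
*with a universal constant. The expected number of rounds at which it uses the oracle is at most $D(1+\log(n/D))+7$.*

*Proof.* **Cost of an episode.** Let $Z$ be a set containing every basis stored during the episode. For a split, put $z=\min(|Z\cap C'|,|Z\cap C''|)$.

In a split, elements of $C'$ can only lose predecessors, elements of $C''$ can only gain some, and other elements keep theirs. Thus $B'\setminus B\subseteq C'$ and $B\setminus B'\subseteq C''$. These two sets have equal size, so $|W|\le3z$. Also $|W|\le2D$. A split with $z=0$ leaves the ordered basis unchanged and makes no call.

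For $k\ge1$, consider the sum over classes of $\max(|Z\cap C|/k-1,\,0)$. It never increases, and it drops by 1 at each split with $z\ge k$. So fewer than $|Z|/k$ splits have $z\ge k$, and
$$\sum_{\text{splits}}\ \sum_{k=1}^{z}\frac1k\le\sum_{k\ge1}\frac{|Z|}{k^2}\le2|Z|.$$
For $z\ge1$ we have $\log(6z)=O(\sum_{k\le z}1/k)$. By Theorem 4.2, the episode makes $O(n|Z|)$ calls, greedy runs included. It makes them on at most $|Z|$ occasions.

**Episodes starting by time $\tau$.** There are at most $\tau$ of them. Taking $Z=E$ and using $\mathbb E\tau\le7/n$, they contribute $O(n)$ calls and at most 7 occasions in expectation.

**The remaining episode.** By Lemma 5.2(b), at most one episode starts after $\tau$, and $\mu$ agrees with it. Define
$$Z=\big\{e:\ e\notin\mathrm{cl}\{y:\ y\text{ precedes }e\text{ in }\pi,\ \mu_y\ge\mu_e\}\big\}.$$
Let $b_i$ belong to a basis stored in this episode, and let $y$ precede $b_i$ in $\pi$ with $\mu_y\ge\mu_{b_i}$. If $y$ is in the class of $b_i$, then $\sigma(y)\preceq y\prec b_i$, so $\lambda(y)<i$. Otherwise $\lambda(y)<i$ by Lemma 5.2. All such $y$ lie in $\mathrm{cl}(b_1,\dots,b_{i-1})$, and hence $b_i\in Z$.

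To bound $\mathbb E|Z|$, condition on the set $S$ of the first $k$ elements of $\pi$. Consider the elements of $S$ that are not spanned by the other elements of $S$ of equal or larger mean. They form an independent set, since a circuit among them would have a member of smallest mean. The $k$-th element of $\pi$ is uniform in $S$, so it lies in $Z$ with probability at most $\min(1,D/k)$. Therefore
$$\mathbb E|Z|\le D(1+\log(n/D)).$$

For the bound in $L$, note that the splits of this episode have distinct values of $\min_{C'}\mu_e$. Indeed, after a split with value $v$, no class contains both a mean at least $v$ and a mean below $v$. There are thus at most $L$ splits, and Theorem 4.2 applies with $|W_j|\le2D$. ∎

**Corollary 5.6.** *Count arithmetic operations and evaluations of interval endpoints at unit cost. The expected time of `LMB` over $T\ge2$ rounds is*
$$O\big(DT+n^2\log n\,\log^2T+nD\log(2n/D)\,(n+\mathcal T_m)\big).$$

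*Proof.* Recording the rewards costs $O(D)$ per round. Assign each batch to a selected element whose count is $\nu$. A batch with $2^k\le\nu<2^{k+1}$ raises that count by at least $2^k/(k+1)$, so each element is assigned at most $k+1$ such batches. There are therefore $O(n\log^2T)$ batches.

Searching for a cut takes $O(n\log n)$ time, once per batch, Reset and split. The expected number of Resets and splits is $O(n)$. Conflicts and candidates are found in $O(n)$ time using prefix minima of the $u_{b_i}$. Each call counted in Theorem 5.5 needs $O(n)$ bookkeeping. ∎

### 5.3 Lower-bounds

Rewards are now independent Bernoulli variables. A learner may be randomized, knows $n$ and $D$, and may query arbitrary sets. It is *valid* if it almost surely plays only bases, on every loopless matroid of rank $D$ on $E$ and for every $\mu\in(0,1)^E$.

**Theorem 5.7** (Proof in App. C). *Let $2\le D<n$. Suppose a valid learner satisfies $\limsup R(T)/\log T\le C^*$ for every $\mu$ on the uniform matroid of rank $D$. Then, on that matroid,*
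$$\sup_\mu\mathbb E_\mu Q\ge\frac Dn\left\lfloor\frac{(n-D)^2}4\right\rfloor,$$
*where the supremum may be restricted to distinct means. For $D\le n/2$, the bound is at least $nD/20$.*

Theorems 5.5 and 5.7 match up to a constant when $D$ and $n-D$ are both of order $n$. Giving up the optimal regret saves only logarithmic factors.

**Theorem 5.8** (Proof in App. D). *Let $D\le n/2$. Suppose a valid learner has $R(T)=o(T)$ on every instance. Then, on some instance with distinct means,*
$$\mathbb EQ\ge\frac n6\left\lfloor\frac D{44\log n}\right\rfloor.$$

For fixed $T$, $R(T)$ is continuous in $\mu$. The theorem thus also covers any learner with an $o(T)$ regret bound that is uniform over instances with distinct means.

## 6 Discussion and Perspectives

For $2\le D\le n/2$, the oracle budget needed to attain $C^*$ on all instances lies between $\Omega(nD)$ and $O(nD\log(2n/D))$. It is much larger than under a promise of distinct means, because a learner must act on an apparent tie before it can know whether the tie is exact.

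The factor $\log(2n/D)$ remains open at small rank, as does the regime $n-D=o(n)$. The worst-case regret of `LMB` exceeds the $\tilde O(\sqrt{nDT})$ bound of `OMM` by a factor $n\sqrt D$, and we do not know whether this can be removed with the same budget. Our results are theoretical, and we have not evaluated `LMB` experimentally.

## A Partner Updates

*Proof of Theorem 4.2.* For $K\subseteq E$, put
$$X_B(K)=\{b_i:\ b_i\in\mathrm{cl}(K\cup\{b_1,\dots,b_{i-1}\})\},\qquad I_B(K)=B\setminus X_B(K).$$
We use four facts.

- **(F1)** If $J$ is a maximal independent subset of $K$, then $I_B(K)$ is what greedy adds to $J$ when scanning $B$. So $J\cup I_B(K)$ is a basis, and $|X_B(K)|=r(K)$.
- **(F2)** If $K\subseteq K'$, then $X_B(K)\subseteq X_B(K')$.
- **(F3)** If $W\subseteq K$ and $B\setminus W=B'\setminus W$ as sequences, then $I_B(K)=I_{B'}(K)$. Elements of $W$ belong to neither set, and for the others the defining closures coincide.
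- **(F4)** $X_B(\{e\})=\{\sigma(e)\}$, by exchange and (F1).

**Insertion.** A *record* for $K$ is a pair $(J,I)$ with $J$ as in (F1) and $I=I_B(K)$. Suppose we have one, together with a set $Y$ known to contain $X_B(K+v)$. We can then obtain a record for $K+v$ with at most $1+\lceil\log_2|Y|\rceil$ calls.

If $v\in K$, nothing changes. If $v\in I$, move $v$ from $I$ to $J$. Otherwise query $J+v$; if it is dependent, nothing changes. In the remaining case, add $v$ to $J$. By (F1) and (F2), exactly one element leaves $I$. It is the first $c\in I$ such that $J+v$, together with the elements of $I$ up to $c$, is dependent. Indeed, such a $c$ exists by (F1), and it is spanned by $K+v$ and its predecessors. Since $c\in Y$, binary search over $Y\cap I$ finds it.

**Structure.** Let $g_l=2^{2^l-1}$, so that $g_0=1$ and $g_{l+1}=2g_l^2$. Let $h\ge1$ be least with $g_h\ge D$. Fix a numbering of $E$. At each level $0\le l<h$, cut $E$ into consecutive blocks of size $g_l$, the last possibly shorter. There are at most $2n/g_l$ blocks. Below the top level, each block lies in a *parent* block of the next level.

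We maintain buffers $V_0\subseteq\dots\subseteq V_{h-1}\subseteq E$ with $|V_l|<g_l$, and a record for $G\cup V_l$ for each block $G$ of level $l$. Since $V_0$ is empty, level 0 gives the partners by (F4).

Levels are always processed from the top down. An insertion for a block of level $l$ with parent $G'$ uses $Y=X_B(G'\cup V_{l+1})$; at the top level it uses $Y=B$. In both cases $|Y|\le2g_{l+1}$, so we may charge $3\cdot2^l$ calls for the insertion. Initially the buffers are empty, and each record is built from $(\emptyset,B)$ by inserting the elements of its block. This costs at most $3n2^h=O(n\log2D)$ calls.

**Update.** Suppose $B$ changes to $B'$, with set $W$ of size $w$. Let $l^*$ be the largest level with $|V_l\cup W|\ge g_l$; level 0 always qualifies.

1. At each level $l>l^*$, add $W$ to $V_l$ and insert its elements into every record, working with $B$. By (F3), the resulting records are also valid for $B'$.
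2. At each level $l\le l^*$, empty $V_l$ and rebuild the records, working with $B'$.

In both steps the parent's set contains the set being built, so $Y$ is valid by (F2). The buffers stay nested and satisfy $|V_l|<g_l$.

**Cost.** Step 1 costs at most $6n2^lw/g_l$ calls at each level $l>l^*$, where $w<g_l$. Step 2 costs at most $6n2^{l^*}$ calls in all.

Let every update pay $12n2^l\min(1,w/g_l)$ to each level $l$. Half of this covers step 1. The other half covers step 2: the updates since $V_{l^*}$ was last emptied, including the current one, have total size at least $g_{l^*}$, so they have left at least $6n2^{l^*}$ at that level.

Let $k$ be least with $g_k\ge w$. Then $2^k\le2\log_2(2w)$. For $l>k$ we have $w/g_l\le g_{l-1}/g_l=2^{-2^{l-1}}$. Hence
$$\sum_l2^l\min(1,w/g_l)\le2^{k+1}+\sum_{l\ge1}2^{l-2^{l-1}}\le4\log_2(2w)+3.$$
Each update therefore pays $O(n\log 2w)$. ∎

## B Regret

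*Proof of Theorem 5.4.* For a round $s>n$, let $\nu_s$ be the value of $\nu$ for its batch. A batch has length at most $\nu$, and it plays an element whose count starts at $\nu$. Label each of its rounds by this element and its count before the round. These labels are distinct over the whole run, and the count is less than $2\nu$. Thus, for all $x>0$,
$$|\{s>n:\nu_s\le x\}|\le2nx.\tag{1}$$
Batches starting by time $\tau$ end by time $2\tau$. Together with the initialization, they have regret at most $D(n+2\tau)$, whose expectation is at most $D(n+7)$.

**Worst-case bound.** By (1), the $k$-th smallest $\nu_s$ is at least $k/(2n)$, so $\sum_{n<s\le T}\nu_s^{-1/2}\le2\sqrt{2nT}$. By Lemma 5.3, the batches starting after $\tau$ contribute at most
$$2Dn\sqrt{2f(T,T)}\cdot2\sqrt{2nT}=8D\sqrt{n^3Tf(T,T)}.$$

**Reduction to an almost sure bound.** If all means are equal, the regret is zero. Otherwise let $\delta$ be the smallest positive difference between two means. When $nw<\delta$ in Lemma 5.3, we get $\gamma=0$ and $\Delta_e=0$ for every candidate, so the batch has no regret. By (1), at most $4n^3f(T,T)/\delta^2$ rounds have $nw\ge\delta$. The regret of a run up to time $T$ is therefore at most
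$$D\big(n+2\tau+4n^3f(T,T)/\delta^2\big).$$
After division by $\log T$, this is bounded for all $T\ge2$ by a single integrable variable. By the reverse Fatou lemma, it suffices to prove the asymptotic bound almost surely.

**Almost sure bound.** Almost surely $\tau<\infty$, so there are finitely many episodes and splits. The classes, basis and partners are then constant from some decision time $t_0>\tau$ on.

For large $T$, the count above shows that some batch starting in $[t_0,T]$ has $nw<\delta$. Hence the final basis has $\gamma=0$, and the elements that remain active have $\Delta_e=0$. By Lemma 4.1(3), each round $t\ge t_0$ has regret $\sum_{e\in P(t)}\Delta_e$.

Every $b\in B$ is a candidate from $t_0$ on. So (1) gives $N_b\ge(t-t_0)/(2n)$ at time $t$, and $\ell_b\to\mu_b$.

Let $e$ have $\Delta_e>0$ and be played infinitely often, so that $\hat\mu_e\to\mu_e$. It is retired. Whenever it is selected at a late enough time $t$, we have $\hat\mu_e<\ell_{\sigma(e)}\le u_e$, and hence
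$$N_e\,\mathrm{kl}(\hat\mu_e,\ell_{\sigma(e)})\le f(t,N_e)=(1+o(1))\log t+2\log N_e.$$
It follows that $N_e\le(1+o(1))\log t/\mathrm{kl}(\mu_e,\mu_e+\Delta_e)$. Since $\nu\le N_e$ and $x/(1+\log x)$ is nondecreasing for $x\ge1$, the batch adds only $o(N_e)$ observations. Multiplying by $\Delta_e$ and summing over $e$ gives $C^*$. ∎

## C Lower-bound for Optimal Learners

Both lower bounds use the following coupling, obtained by generating Bernoulli rewards from common uniform variables.

**(P)** If $\|\mu-\mu'\|_\infty\le\eta/(nT)$, then runs under $\mu$ and $\mu'$ on the same matroid can be coupled to coincide for $T$ rounds with probability at least $1-\eta$.

*Proof of Theorem 5.7.*

**Played bases must be queried.** Removing one basis from the uniform matroid leaves a loopless matroid of rank $D$. Only a query of that very set distinguishes the two (compare Nguyen and Dam, 2026, Prop. 4.4). A valid learner therefore almost surely queries each basis before playing it, and it suffices to count distinct played bases.

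**Instances.** Fix $F\subseteq E$ of size $p=\lceil(n-D)/2\rceil$. Choose means $\mu_e\in(0,1/2)$ for $e\in F$, and put $\rho_e=1/\mathrm{kl}(\mu_e,1/2)$. We require that $\rho\in\mathbb R^F$ lie in no proper subspace spanned by $0/1$ vectors. This is possible because there are finitely many such subspaces and $\rho$ ranges over an open set.

Let $z_1,\dots,z_D$ be a uniformly random sequence of distinct elements of $E\setminus F$, and put $Z_j=\{z_1,\dots,z_j\}$. For $0\le j<D$, let $\mu^j$ have the chosen means on $F$, mean $1/2+\varepsilon_i$ at $z_i$ for $i\le j$, and mean $1/2$ elsewhere. The numbers $1/4>\varepsilon_1>\varepsilon_2>\dots>0$ are fixed below. Under $\mu^j$, a basis $S$ has regret
$$\sum_{e\in S\cap F}\Delta_e+\sum_{i\le j,\ z_i\notin S}\varepsilon_i,\tag{2}$$
where $\Delta_e=1/2-\mu_e$, and $C^*=\sum_{e\in F}\Delta_e\rho_e$.

**Sampling rates under $\mu^j$.** Let $N_e(T)$ count the plays of $e$ up to $T$. Fix $e\in F$ and $\theta\in(0,1)$, and let $G$ be the event $N_e(T)\le(1-\theta)\rho_e\log T$.

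Define $\mu'$ by raising the mean of $e$ to a value $\mu'_e>1/2$ with $\rho_e\,\mathrm{kl}(\mu_e,\mu'_e)\le1+\theta$. As $j<D$, every optimal basis under $\mu'$ contains $e$. The regret under $\mu'$ is $O(\log T)$, so $\mathbb P_{\mu'}(G)=O(\log T/T)$.

Let $\Lambda_N$ be the log-likelihood ratio of $\mu^j$ to $\mu'$ on the first $N$ observations of $e$. A change of measure gives
$$\mathbb P_{\mu^j}(G)\le T^{1-\theta^2/2}\,\mathbb P_{\mu'}(G)+\mathbb P_{\mu^j}\Big(\max_{N\le(1-\theta)\rho_e\log T}\Lambda_N>(1-\theta^2/2)\log T\Big).$$
The first term tends to 0. So does the second, since by the strong law the maximum divided by $\log T$ converges to a limit at most $1-\theta^2$.

The negative part of $N_e(T)/\log T-\rho_e$ is bounded, so it tends to 0 in $L^1$. Combining this with (2) and $\limsup R(T)/\log T\le C^*$ shows two things: $N_e(T)/\log T\to\rho_e$ in $L^1$ for all $e\in F$, and the expected number of plays not containing $Z_j$ is $o(\log T)$. Consequently
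$$\frac1{\log T}\sum_{t\le T:\ Z_j\subseteq P(t)}\mathbf 1_{P(t)\cap F}\longrightarrow\rho\quad\text{in probability.}$$
If fewer than $p$ distinct bases occur in this sum, it lies in one of the excluded subspaces, all of which are at positive distance from $\rho$.

Fix $\eta\in(0,1)$. There is thus a time $T_j$ by which, with probability at least $1-\eta$, the learner has played $p$ distinct bases containing $Z_j$. We take the same $T_j$ for all sequences $z$, so that it depends only on $\varepsilon_1,\dots,\varepsilon_j$. We then choose $\varepsilon_{j+1}\le\eta/(2nT_j)$.

**Counting.** Say that a basis has *type $j$* if it contains $Z_j$ but not $z_{j+1}$. A basis has at most one type. Let $Y_j$ be the number of distinct bases of type $j$ played by time $T_j$, capped at $p$.

Given $z_1,\dots,z_j$, the run under $\mu^j$ is independent of $z_{j+1}$. A fixed basis containing $Z_j$ contains $z_{j+1}$ with probability at most $(D-j)/(n-p-j)\le D/(n-p)$. So, under $\mu^j$,
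$$\mathbb EY_j\ge(1-\eta)\,p\,\Big(1-\frac D{n-p}\Big).$$

For each sequence $z$, choose $\mu\in(0,1)^E$ with distinct coordinates within $\varepsilon_D$ of $\mu^{D-1}$. Then $\|\mu-\mu^j\|_\infty\le2\varepsilon_{j+1}$ for all $j<D$. By (P), passing from $\mu^j$ to $\mu$ lowers $\mathbb EY_j$ by at most $\eta p$. Since $Q\ge\sum_jY_j$, some sequence $z$ gives
$$\mathbb E_\mu Q\ge Dp\Big((1-\eta)\frac{n-p-D}{n-p}-\eta\Big).$$
Let $\eta\to0$ and use $p(n-p-D)=\lfloor(n-D)^2/4\rfloor$. ∎

## D Lower-bound for Sublinear Regret

*Proof of Theorem 5.8.* Put $m=\lfloor D/(44\log n)\rfloor$ and $k=\lceil10(n/D)\log n\rceil$. We may assume $m\ge1$. Then $mk\le n/4$ and $m\le D/2$.

**Instances.** Choose disjoint $k$-sets $K_1,\dots,K_m\subseteq E$ uniformly at random, and let $F_j=E\setminus(K_1\cup\dots\cup K_j)$. Declare $I$ independent in $M_j$ when
$$|I\cap F_i|\le D-i\qquad\text{for }0\le i\le j.$$
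This is a loopless matroid of rank $D$. It is obtained from a uniform matroid on $F_j$ by repeatedly adding coloops and truncating.

Let $\mu^j$ equal $1/2$ on $F_j$ and $1/2-\varepsilon_i$ on $K_i$ for $i\le j$, where $1/4>\varepsilon_1>\varepsilon_2>\dots>0$. An optimal basis of $(M_j,\mu^j)$ has $D-j$ elements in $F_j$ and one in each of $K_1,\dots,K_j$.

Call a set *$j$-critical* if it is independent in $M_{j-1}$ and dependent in $M_j$. A set is critical for at most one $j$.

**Claim: on $(M_j,\mu^j)$, the learner almost surely queries at least $n/4$ distinct $j$-critical sets.**

Suppose not. Then there is a fixed family $\mathcal A$ of fewer than $n/4$ such sets, and an event $\Omega$ of positive probability on which every $j$-critical query belongs to $\mathcal A$.

Put $d=D-j+1\ge2$. Each $A\in\mathcal A$ satisfies $A\cap F_{j-1}=A\cap F_j$, and this set has size $d$. Start from these $d$-sets, and repeatedly replace two sets sharing at least $d-1$ elements by their union. The sum of $|H|-(d-1)$ over the current sets $H$ never increases. We end with a family $\mathcal H$ of subsets of $F_j$ whose pairwise intersections have size at most $d-2$. Each has size less than $n/4+d-1\le|F_j|$.

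Define $N$ on $F_{j-1}$ by declaring independent all sets of size less than $d$, and all $d$-sets contained in no member of $\mathcal H$. This is a matroid. Indeed, suppose a $(d-1)$-set $S$ cannot be augmented from a $d$-set $A$. Then each $S+a$ with $a\in A\setminus S$ lies in the unique member of $\mathcal H$ containing $S$, so $A$ is dependent.

Moreover, $F_j$ contains an $N$-independent $d$-set. Take $d-1$ elements of some $H\in\mathcal H$ and one element of $F_j\setminus H$. If $\mathcal H$ is empty, any $d$-set will do.

Declare $I$ independent in $M'$ when $I\cap F_{j-1}$ is independent in $N$ and $|I\cap F_i|\le D-i$ for $0\le i<j-1$. As before, $M'$ is a loopless matroid of rank $D$. Its independent sets include those of $M_j$ and are included in those of $M_{j-1}$, and every member of $\mathcal A$ is dependent in it.

On $\Omega$, the runs on $(M_j,\mu^j)$ and $(M',\mu^j)$ with the same randomness therefore coincide, and play only bases of $M_j$. But $M'$ has a basis with $d$ elements in $F_j$ and one in each of $K_1,\dots,K_{j-1}$, and this basis beats every basis of $M_j$ by at least $\varepsilon_j$. The regret on $(M',\mu^j)$ is thus at least $\mathbb P(\Omega)\varepsilon_jT$. This contradiction proves the claim.

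**Choice of scales.** Choose $T_j$ so that, for every choice of $K_1,\dots,K_j$, these queries are made by time $T_j$ with probability at least $0.9$. Then choose $\varepsilon_{j+1}\le1/(20nT_j)$. Let $G_j$ be the event that, by time $T_j$, the learner has made at least $n^2$ queries or has queried at least $n/4$ distinct $j$-critical sets.

**Later constraints stay hidden.** Let $A$ be independent in $M_j$ and dependent in $M_m$. Then $|A\cap F_j|\le D-j$, while $|A\cap F_i|>D-i$ for some $i>j$. So $A\cap F_j$ has at least $D/2$ elements and misses one of $K_{j+1},\dots,K_i$.

Given $K_1,\dots,K_j$, a fixed set $A$ has this property with probability at most $m\exp(-kD/(2n))\le n^{-4}$. The run on $(M_j,\mu^j)$ does not depend on the later sets. Its first $n^2$ queries thus receive the same answers from $M_m$, except with probability $n^{-2}\le0.1$. Averaged over the sets $K_i$, the event $G_j$ has probability at least $0.8$ on $(M_m,\mu^j)$.

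**Conclusion.** Choose $\mu$ with distinct coordinates within $\varepsilon_{m+1}$ of $\mu^m$. Then $\|\mu-\mu^j\|_\infty\le2\varepsilon_{j+1}$, so by (P) each $G_j$ has average probability at least $0.7$ on $(M_m,\mu)$.

The critical families are disjoint and $n^2\ge mn/4$, so $Q\ge(n/4)\sum_j\mathbf 1_{G_j}$. Some choice of $K_1,\dots,K_m$ therefore gives $\mathbb EQ\ge0.7\,mn/4\ge mn/6$. ∎
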